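# LIMITS OF BIAS REDUCTION FOR EXTREME QUANTILES OF GEVREY-SMOOTH WEIBULL TAIL-DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We ask how accurately the log-quantile of order $1-p_n$ of a Weibull tail-distribution can be estimated from $n$ observations. Write $p_n=n^{-\tau_n}$. When $\liminf\tau_n>1$, no limit theorem valid under the second-order condition of Diebolt, Gardes, Girard and Guillou can have a faster rate than theirs, even with a data-driven normalization, and even if the slowly varying part is Gevrey-smooth. When $\tau_n\to1$, a case that their theorems leave out, smoothness changes the rate. On a Gevrey class of order $s>1$, we determine the minimax error up to a factor $1+o(1)$ in the exponent. For $p_n=1/n$ it equals $\exp\{-(c+o(1))(\log n)^{1/s}\}$, where $c$ is an explicit multiple of the maximum of a Clausen function. Penalized least-squares estimators come arbitrarily close to the optimal exponent. The same formula gives the depth inside the sample from which the empirical quantile has the optimal exponent on this class.*

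## 1. Introduction

Consider positive independent observations $X_1,\dots,X_n$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$, whose common distribution function has a Weibull tail:
$$
1-F=e^{-H},\qquad H^{-1}(x)=x^\theta\ell(x). \tag{1}
$$
Here $\theta>0$ and $\ell$ varies slowly at infinity. The target is the quantile $x_{p_n}=H^{-1}(\log(1/p_n))$. We measure its position relative to the sample by
$$
\tau_n=\frac{\log(1/p_n)}{\log n},\qquad d_n=\log\frac1{np_n}=(\tau_n-1)\log n .
$$
Put $K_\rho(\lambda)=(\lambda^\rho-1)/\rho$. The bias due to $\ell$ is usually described by the following condition.

**Assumption $(R_\ell(b,\rho))$.** *For some $\rho<0$ and some function $b$ tending to $0$, the ratio $\log(\ell(\lambda x)/\ell(x))/(b(x)K_\rho(\lambda))$ tends to $1$ as $x\to\infty$, uniformly for $\lambda$ in bounded subsets of $(1,\infty)$.*

The function $|b|$ is then regularly varying with index $\rho$. Under this assumption and $x|b(x)|\to\infty$, Diebolt et al. (2008) studied the bias-reduced estimator
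$$
\widehat x_{p_n}=X_{n-k_n+1,n}\,\tau^{\widehat\theta}\exp\{\widehat b\,K_{\widehat\rho}(\tau)\},\qquad \tau=\frac{\log(1/p_n)}{\log(n/k_n)}, \tag{2}
$$
in which $\widehat\theta$ and $\widehat b$ are fitted by least squares. For their sequences $k_n$, one has $\tau\sim\tau_n$. Their limit theorems, both for (2) and for the estimator without the exponential correction, require $\liminf\tau_n>1$. The best rate they provide for the logarithm of the quantile is
$$
r_n=|b(\log n)|\log\tau_n . \tag{3}
$$

This leaves two questions. Could a more elaborate correction give a limit theorem with a faster rate than (3)? And what is possible when $\tau_n\to1$? The second case contains all sequences for which $np_n$ has a positive finite limit. It is the natural setting for the river data of Diebolt et al. (2008), where $np_n$ equals $0.7$ or $0.35$.

We answer the first question in the negative. For the second, we assume that $\log\ell$ is Gevrey-smooth. This holds for the absolute Gaussian, Gamma and Weibull distributions. Unlike analyticity, it does not allow the tail to be deduced from the body of the distribution. We find the exponent of the minimax error, with its constant, for every sequence $\tau_n\to1$. Near the sample maximum, the error is smaller than every power of $\log n$.

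Other quantile estimators for Weibull and related tails were studied by Gardes and Girard (2005), de Valk (2016), de Valk and Cai (2018), and El Methni and Girard. As far as we know, the rates obtained in this literature for finite $\rho$ are all logarithmic in $n$. Beirlant et al. (2006) gave local asymptotic lower bounds for estimating $\theta$. For heavy tails, see Hall and Welsh (1984) and Novak (2014) for minimax bounds, and Sasaki and Wang (2022) and Zhou (2026) for bounds on uniformly valid confidence intervals. Our Theorem 1 assumes no uniformity. It uses the inductive construction familiar from results on arbitrarily slow convergence (Devroye, 1983).

The closest analytic work concerns extrapolation of holomorphic functions from noisy values (Demanet and Townsend, 2016; Batenkov et al., 2018; Trefethen, 2019), where three-lines arguments are standard. Our functions need not be holomorphic, and we apply such an argument to their Laplace transforms. The reduction of a minimax problem to an extremal one follows Donoho and Liu (1991).

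Section 2 contains the results and Section 3 their proofs. The examples are checked in the Appendix.

## 2. Limits of bias reduction

Fix $s>1$, $B>0$, $\rho<0$ and $A>0$, and write $\alpha=1/s$.

**The class $\mathcal G=\mathcal G(s,B,\rho,A)$.** *It consists of the distributions (1) for which $\theta\le A$, $\ell$ is infinitely differentiable on $[A,\infty)$, and*
$$
|(\log\ell)^{(m)}(x)|\le A\,B^m(m!)^s\,x^{\rho-m}\qquad\text{for all } m\ge1,\ x\ge A. \tag{4}
$$

We begin with the range covered by Diebolt et al. (2008).

**Theorem 1.** *Suppose $\liminf\tau_n>1$. Let $F_0$ satisfy (1) and $(R_\ell(b,\rho))$, and let $\mathcal R$ be the set of all distributions (1) satisfying $(R_\ell(b,\rho))$ with the same $b$ and $\rho$. Let $I_n$ be intervals computed from the sample, with lengths $|I_n|$, such that*
$$
\liminf_{n\to\infty}\mathbb P_F(\log x_{p_n}\in I_n)>0\qquad\text{for each }F\in\mathcal R .
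$$
*Then there are $F\in\mathcal R$ and $c>0$ such that $\mathbb P_F(|I_n|\ge c\,r_n)\ge c$ for all large $n$.*

*If also $F_0\in\mathcal G(s,B,\rho',A_0)$ with $\rho'<0$ and $A_0<A$, the same holds with $\mathcal R$ replaced by $\mathcal R\cap\mathcal G(s,B,\rho',A)$.*

**Remark 1.** It follows that there are no statistics $T_n$ and $V_n>0$ such that, for each $F\in\mathcal R$,
$$
V_n(T_n-\log x_{p_n})=O_{\mathbb P}(1)\qquad\text{and}\qquad V_nr_n\xrightarrow{\ \mathbb P\ }\infty .
$$
Indeed, the intervals $T_n\pm(r_n/V_n)^{1/2}$ would contradict Theorem 1. Thus (3) is the best rate for a limit theorem, even when $b$ and $\rho$ are known. The theorem does not exclude an error $o_{\mathbb P}(r_n)$ whose speed depends on $F$ and cannot be estimated.

We now let $\tau_n\to1$, with $d_n$ of either sign. The answer involves a multiple of the Clausen function of order $1+\alpha$,
$$
\Phi(w)=\frac{2\,\Gamma(\alpha)}{\pi(2\pi)^\alpha}\sum_{j\ge1}\frac{\sin(2\pi jw)}{j^{1+\alpha}},\qquad 0\le w\le\tfrac12 . \tag{5}
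$$
Define
$$
J(N,d)=\max_{0\le w\le1/2}\{N\Phi(w)-wd\},\qquad N_n=\Big(\frac{\log n}{B}\Big)^{\alpha},\qquad J_n=J(N_n,d_n).
$$
Lemma 2 below shows that $J_n\to\infty$.

Our estimator replaces the single correction term of (2) by a penalized smooth function. With $\hat h(\xi)=\int h(t)e^{-i\xi t}dt$, put
$$
\|h\|_B^2=\int|\hat h(\xi)|^2\exp(2s|\xi/B|^\alpha)\,d\xi .
$$
Fix $0<\gamma<1/10$, and let $k_n=\lfloor n^\gamma\rfloor$ and $t_j=-\log j/\log n$. Let $(\check a,\check\theta,\check h)$ minimize, over real numbers $a,\vartheta$ and real functions $h$,
$$
\sum_{j=1}^{k_n}\Big(\log X_{n-j+1,n}-a-\vartheta\log(1+t_j)-(\log n)^\rho h(t_j)\Big)^2+\|h\|^2_{B/(1-3\gamma)} . \tag{6}
$$
Then set
$$
\check x_{p_n}=e^{\check a}\,\tau_n^{\check\theta}\exp\{(\log n)^\rho\,\check h(\tau_n-1)\}.
$$
This is a kernel ridge regression whose kernel is proportional to a symmetric $\alpha$-stable density. For $k_n\ge2$ the minimizer is unique and is found by solving a finite linear system (Kimeldorf and Wahba, 1971). The fit depends on neither $A$ nor $p_n$.

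**Theorem 2.** *Suppose $\tau_n\to1$ and let $\varepsilon>0$. If $\gamma$ is small enough, depending only on $\varepsilon$ and $s$, then*
$$
\sup_{F\in\mathcal G}\mathbb P_F\Big(|\log\check x_{p_n}-\log x_{p_n}|>(\log n)^\rho e^{-(1-\varepsilon)J_n}\Big)\longrightarrow0 .
$$

No estimator has a better exponent.

**Theorem 3.** *Suppose $\tau_n\to1$ and let $\varepsilon>0$. Take any $F_0\in\mathcal G(s,B,\rho,A_0)$ with $A_0<A$. Let $\mathcal G_0$ be the set of $F\in\mathcal G$ that coincide with $F_0$ outside some bounded interval. For every sequence of estimators $T_n$,*
$$
\sup_{F\in\mathcal G_0}\mathbb P_F\Big(|T_n-\log x_{p_n}|>(\log n)^\rho e^{-(1+\varepsilon)J_n}\Big)\longrightarrow1 .
$$
*Moreover, there is a single $F\in\mathcal G$, not depending on $n$, for which this probability has upper limit $1$.*

The members of $\mathcal G_0$ share every asymptotic property of $F_0$. The first assertion therefore persists if $\theta$ is known and conditions of second or higher order satisfied by $F_0$ are imposed.

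Let $R_n$ be the minimax error, defined as the infimum of the $r$ for which some estimator satisfies $\sup_{F\in\mathcal G}\mathbb P_F(|T_n-\log x_{p_n}|>r)\le1/2$. Put
$$
\delta_s=-\Phi'(1/2)=\frac{4\,\Gamma(\alpha)}{(2\pi)^\alpha}\sum_{j\ge1}\frac{(-1)^{j-1}}{j^\alpha}.
$$

**Corollary 1.** *If $\tau_n\to1$, then $R_n=(\log n)^\rho\exp\{-(1+o(1))J_n\}$. In particular, for such sequences:*

**(i)** *If $d_n=o(N_n)$, for instance if $np_n$ has a positive finite limit, then*
$$
\log(1/R_n)\sim(\max\Phi)\,(\log n/B)^{1/s}.
$$

**(ii)** *If $d_n/N_n\to+\infty$, then*
$$
\log\frac{(\log n)^\rho}{R_n}\sim(s-1)\Big\{B\cos^s\Big(\frac\pi{2s}\Big)(\tau_n-1)\Big\}^{-1/(s-1)} .
$$

**(iii)** *If $\log(np_n)/N_n\to\delta\in(0,\infty]$, then $R_n=(np_n)^{-\eta+o(1)}$, where $\eta=1/2$ for $\delta\ge\delta_s$, and $\eta=J(1,-\delta)/\delta>1/2$ for $\delta<\delta_s$.*

For $s=2$, one finds $\max\Phi\approx0.485$ and $\delta_2\approx1.711$, and the right-hand side in (ii) is $2/(B(\tau_n-1))$. Part (ii) shows how the gain over $(\log n)^\rho$ fades as one approaches the range of Theorem 1. Its factor $\cos^s(\pi/2s)$ also occurs in Borel's problem for Gevrey classes (Mityagin, 1961).

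In case (iii) the quantile lies well inside the sample, and the logarithm of the empirical quantile has an error of order $(np_n)^{-1/2}/\log n$. The empirical quantile thus has the optimal exponent exactly when $\delta\ge\delta_s$. Below this threshold it is beaten by a power of $np_n$, although the number of observations above the target exceeds every power of $\log n$.

**Remark 2.** The smoothness can be selected from a finite list by the method of Lepski (1990). Order the candidates $(s_i,B_i)$ lexicographically. Let $I^{(i)}$ be the interval centred at the $i$th estimate of $\log x_{p_n}$, with the radius given by Theorem 2. Take the least $i$ for which $\bigcap_{j\ge i}I^{(j)}$ is nonempty, and report the midpoint of this intersection. A member of the $i$th class belongs to all later classes after $A$ is enlarged. With probability tending to one, the target then lies in all $I^{(j)}$, $j\ge i$, and the error is at most $|I^{(i)}|$.

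These results are asymptotic. We do not quantify the $o(1)$ in the exponent, and we make no claim about moderate sample sizes.

## 3. Proofs

Write $L=\log n$ and $Q=\log H^{-1}$, so that $\log x_{p_n}=Q(L+d_n)$. We realize the sample as $X_i=H^{-1}(E_i)$ with independent standard exponential variables $E_i$. Positive constants $c,C$ may depend on the fixed parameters, including $\gamma$ and $F_0$, but not on $n$ or on the order of a derivative.

For a smooth function on an interval, let
$$
[f]_B=\sup_{m\ge0}\ \sup_t\frac{|f^{(m)}(t)|}{B^m(m!)^s}.
$$
Leibniz's formula gives
$$
[fg]_B\le2[f]_{B/2}[g]_B . \tag{7}
$$
For $0<\lambda<1$ and $y\ge0$, we have $(1-\lambda)e^{\lambda y}\le\sup_my^m/m!\le e^y$. Raise these inequalities to the power $s$, and let $B<B'$. Integration by parts gives, for $f$ supported in $[-1,1]$,
$$
|\hat f(\xi)|\le C[f]_B\,e^{-s|\xi/B'|^\alpha},\qquad \|f\|_{B'}\le C[f]_B . \tag{8}
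$$
Fourier inversion and the Cauchy–Schwarz inequality give, without any condition on the support,
$$
[f]_{B'}\le C\|f\|_B . \tag{9}
$$

Finally, fix an even function $\chi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$, which is Gevrey of some order in $(1,s)$. It is obtained by integrating a nonnegative bump function of that order (Hörmander, 1983, Theorem 1.3.5). The functions $\chi_\gamma(t)=\chi(t/\gamma)$ satisfy $[\chi_\gamma]_B<\infty$ for every $B>0$.

**Proof of Theorem 1.** Choose $\gamma>0$ with $1+2\gamma<\liminf\tau_n$. Define $U(u)=0$ for $0<u\le1$ and $U(u)=(1-\chi_\gamma(u-1))\log u$ for $u\ge1$. This function is nondecreasing, vanishes for $u\le1+\gamma$, and equals $\log u$ for $u\ge1+2\gamma$. Consider finite or infinite sums
$$
Q(x)=Q_0(x)+\sum_{i\ge i_0}a_i|b(L_i)|\,U(x/L_i), \tag{10}
$$
where $Q_0$ corresponds to $F_0$, $0\le a_i\le1/i$, the $L_i=\log n_i$ are large and increasing, and $|b(L_{i+1})|\le|b(L_i)|/2$.

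We first check that (10) defines a member of $\mathcal R$. Put $\theta=\theta_0+\sum a_i|b(L_i)|$, so that
$$
\Delta(x):=\log\frac{\ell(x)}{\ell_0(x)}=\sum_ia_i|b(L_i)|\{U(x/L_i)-\log x\}.
$$
For $m\ge1$, the function $u^m(U-\log)^{(m)}(u)$ vanishes for $u\ge1+2\gamma$. By (7), it is bounded by $CB^m(m!)^s$. Let $i(x)$ be the first index with $(1+2\gamma)L_i>x$. Then
$$
|x^m\Delta^{(m)}(x)|\le CB^m(m!)^s\,|b(L_{i(x)})|/i(x), \tag{11}
$$
and the left-hand side is zero if there is no such index.

Since $|b|$ is regularly varying with negative index, $|b(L_{i(x)})|=O(|b(x)|)$. Hence $x\Delta'(x)=o(|b(x)|)$, and $\Delta(\lambda x)-\Delta(x)=o(|b(x)|)\log\lambda$ uniformly for bounded $\lambda>1$. So $(R_\ell(b,\rho))$ is preserved. If $F_0\in\mathcal G(s,B,\rho',A_0)$, then $b(x)=O(x^{\rho'})$. In that case (11) also shows that (10) defines a member of $\mathcal G(s,B,\rho',A)$, provided $i_0$ is large.

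Suppose that the conclusion fails. Then, for every $F$ in the class and every $c>0$, we have $\mathbb P_F(|I_n|\ge cr_n)<c$ for infinitely many $n$. We construct (10) term by term. Let $Q^{(i-1)}$ be the function built from the terms of index less than $i$, and let $\mathbb P_{i-1}$ be the corresponding law. Choose $n_i$ so large that the preceding requirements hold, $\tau_{n_i}\ge1+2\gamma$, $L_i\ge\log(1/p_{n_{i-1}})$ if $i>i_0$, and
$$
\mathbb P_{i-1}\big(|I_{n_i}|\ge r_{n_i}/i^2\big)<1/i^2 .
$$
An interval shorter than $r_{n_i}/i^2$ contains at most one of the points
$$
Q^{(i-1)}(\log(1/p_{n_i}))+jr_{n_i}/i^2,\qquad j=1,\dots,i.
$$
For some $j$, the $j$th point is therefore covered with $\mathbb P_{i-1}$-probability at most $1/i+1/i^2$. Set $a_i=j/i^2$.

Let $F$ be given by the complete sum. Its log-quantile at $p_{n_i}$ is the selected point, since the later terms vanish there. Also $Q=Q^{(i-1)}$ on $(0,(1+\gamma)L_i]$, so the two samples of size $n_i$ differ with probability at most $n_i^{-\gamma}$. Hence $\mathbb P_F(\log x_{p_{n_i}}\in I_{n_i})\to0$, a contradiction. ∎

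The other proofs rest on four lemmas. Put $\kappa=s/\cos(\pi\alpha/2)$.

**Lemma 1.** *The function $\Phi$ has an extension that is continuous on $0\le\operatorname{Re}z\le1$ and holomorphic inside, with $\Phi(\bar z)=\overline{\Phi(z)}$. For $0\le w\le1/2$ and real $y$:*

**(a)** *$\operatorname{Re}\Phi(iy)=s|y|^\alpha$, $\ \operatorname{Re}\Phi(\frac12+iy)=0$, and $\operatorname{Re}\Phi(w+iy)\le\Phi(w)+s|y|^\alpha$.*

**(b)** *If $w>0$, then*
$$
1-2w\le\frac{-\Phi''(w)}{\kappa\alpha(1-\alpha)w^{\alpha-2}}\le1,\qquad|\Phi'''(w+iy)|\le Cw^{\alpha-3}.
$$

**(c)** *If $y\ne0$, then*
$$
\operatorname{Re}\Phi(w+iy)\ge\Phi(w)+c(1-2w)\,y^2(w+|y|)^{\alpha-2},\qquad \operatorname{Re}\Phi(w+iy)\ge c(1-2w)|y|^\alpha .
$$

**Proof.** Let $q_z(x)=\sinh((\frac12-z)x)/\sinh(x/2)$ and $c_\alpha=1/(\Gamma(1-\alpha)\cos(\pi\alpha/2))$. The extension is
$$
\Phi(z)=c_\alpha\int_0^\infty\big(1-2z-q_z(x)\big)\frac{dx}{x^{1+\alpha}} . \tag{12}
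$$
The bracket is $O(\min(x^2,1))$, locally uniformly on the closed strip. This gives the stated regularity.

For $z=w\in[0,1]$, the bracket vanishes at both ends and, as a function of $w$, solves $-f''+x^2f=x^2(1-2w)$. It therefore equals
$$
\sum_{j\ge1}\frac2{\pi j}\,\frac{x^2}{x^2+4\pi^2j^2}\,\sin(2\pi jw).
$$
Integrate term by term, using $\int_0^\infty x^{1-\alpha}(x^2+a^2)^{-1}dx=\pi a^{-\alpha}/(2\sin(\pi\alpha/2))$ and the reflection formula for $\Gamma$. This shows that (12) agrees with (5).

Since $\operatorname{Re}q_{w+iy}(x)=q_w(x)\cos(xy)$,
$$
\operatorname{Re}\Phi(w+iy)-\Phi(w)=c_\alpha\int_0^\infty(1-\cos xy)\,q_w(x)\frac{dx}{x^{1+\alpha}} . \tag{13}
$$
Moreover, $q_w(x)=e^{-wx}(1-e^{-(1-2w)x})/(1-e^{-x})$, whence
$$
(1-2w)e^{-wx}\le q_w(x)\le e^{-wx}. \tag{14}
$$
Now (a) follows from $q_0=1$, $q_{1/2}=0$ and $c_\alpha\int_0^\infty(1-\cos xy)x^{-1-\alpha}dx=s|y|^\alpha$.

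The first part of (b) follows from (14) and $-\Phi''(w)=c_\alpha\int_0^\infty x^{1-\alpha}q_w(x)\,dx$. The second follows from $|\partial_z^3q_z(x)|\le2x^3(1+1/x)e^{-wx}$, where $w=\operatorname{Re}z$. In particular, $\Phi$ is strictly concave on $[0,1/2]$. It vanishes at both ends, and
$$
\Phi(w)\sim\kappa w^\alpha,\qquad\Phi'(w)\sim\kappa\alpha w^{\alpha-1}\qquad(w\to0). \tag{15}
$$
Consequently $\Phi(w)\ge c(1-2w)w^\alpha$.

Restricting (13) to $x\le1/(w+|y|)$ gives the first inequality of (c). The second follows from the first: use the term $\Phi(w)$ if $|y|\le w$, and the other term if $|y|>w$. ∎

**Lemma 2.** *Let $N>0$ and $d\in\mathbb R$.*

**(a)** *$J(N,d)>0$ and $J(N,d)\ge-d/2$. Equality holds in the latter if and only if $-d\ge\delta_sN$.*

**(b)** *As $d/N\to+\infty$, $\ J(N,d)\sim(s-1)\{N^s/(d\cos^s(\pi/2s))\}^{1/(s-1)}$.*

**(c)** *For each $\varepsilon>0$ there is $\varepsilon'>0$ such that $|J(N',d')/J(N,d)-1|\le\varepsilon$ whenever $|N'-N|\le\varepsilon'N$ and $|d'-d|\le\varepsilon'N$.*

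**(d)** *If $\tau_n\to1$, then $J_n\to\infty$.*

**Proof.** Positivity follows from (15). By strict concavity, the maximum is attained at $w=1/2$ exactly when $N\Phi'(1/2)\ge d$. This proves (a). The series for $\delta_s$ comes from differentiating (5), which Dirichlet's test justifies near $w=1/2$.

In (b), the maximizer solves $\Phi'(w)=d/N$ and tends to $0$. By (15), $w\sim(\kappa\alpha N/d)^{s/(s-1)}$ and $J(N,d)\sim(s-1)wd$, as claimed.

For (c), write $J(N,d)=NJ(1,d/N)$. The function $J(1,\cdot)$ is positive and continuous. By (a) and (b), it is asymptotic to a multiple of a power at each end of the real line. Take sequences with $N'/N\to1$ and $(d'-d)/N\to0$. Along any subsequence on which $d/N$ converges in $[-\infty,\infty]$, we obtain $J(N',d')/J(N,d)\to1$. This proves (c).

Finally, $J_n\ge cN_n$ along subsequences on which $d_n/N_n$ is bounded above. If $d_n/N_n\to+\infty$, apply (b) with $N_n^s/d_n=1/(B(\tau_n-1))$. This gives (d). ∎

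At the point $L(1+t)$, the sample determines $Q$ to within roughly $e^{Lt/2}$. The next lemma combines information of this kind with smoothness.

**Lemma 3.** *Let $0<B<B'$ and $0<\gamma<1/2$. There is a constant $C$ such that, for all $L>0$, all $f$ supported in $[-1,1]$ with $[f]_B<\infty$, all real $t$ and all $0\le w\le\frac12-\gamma$,*
$$
|f(t)|\le C\,[f]_B^{1-2w}\Big(\int|f(u)|e^{-Lu/2}du\Big)^{2w}\exp\{wLt-(L/B')^\alpha\Phi(w)\}.
$$

**Proof.** Denote the integral by $M$. Choose $B''\in(B,B')$, and put $N'=(L/B')^\alpha$ and $N''=(L/B'')^\alpha$. The function $G(z)=\int f(u)e^{-Lzu}du$ is entire and bounded on the strip $0\le\operatorname{Re}z\le1/2$.

By (8) and Lemma 1(a), $|Ge^{N''\Phi}|$ is at most $C[f]_B$ on the left edge of the strip and at most $M$ on the right edge. Inside, it is $O(\exp(sN''|\operatorname{Im}z|^\alpha))$. The Phragmén–Lindelöf principle and the three-lines theorem give
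$$
|G(w+iy)|\le C[f]_B^{1-2w}M^{2w}e^{-N''\operatorname{Re}\Phi(w+iy)} .
$$
Write $N''=N'+(N''-N')$ and use both parts of Lemma 1(c) to get
$$
N''\operatorname{Re}\Phi(w+iy)\ge N'\Phi(w)+c|Ly|^\alpha .
$$
Inserting these bounds into $f(t)=\frac L{2\pi}\int G(w+iy)e^{L(w+iy)t}dy$ proves the lemma. ∎

The following function shows that the exponent in Lemma 3 is sharp.

**Lemma 4.** *Fix $B'>0$ and $0<\gamma<1/2$. Put $N=(L/B')^\alpha$ and*
$$
g(t)=\frac L{2\pi}\int_{\mathbb R}\exp\{L(w+iy)t-N\Phi(w+iy)\}\,dy,\qquad0\le w<\tfrac12 .
$$
*This function is real and does not depend on $w$. For large $L$:*

**(a)** *$[g]_{B''}\le C$ for each fixed $B''>B'$.*

**(b)** *$|g(t)|+|g'(t)|\le CL^{2s}e^{Lt/2}$ for $|t|\le1$.*

**(c)** *If $d=o(L)$ and $d\ge N\Phi'(\frac12-\gamma)$, then $g(d/L)\ge e^{-J(N,d)}$.*

**Proof.** The function is real because $\Phi(\bar z)=\overline{\Phi(z)}$. It does not depend on $w$, by Cauchy's theorem and the decay in Lemma 1(c).

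Taking $w=0$ gives $|\hat g(\xi)|=e^{-s|\xi/B'|^\alpha}$, and (9) yields (a). Taking $w=\frac12-\frac1L$ and using Lemma 1(c), we get, for $|t|\le1$,
$$
|g(t)|+|g'(t)|\le Ce^{Lt/2}\int(L+|\xi|)\,e^{-c|\xi|^\alpha/L}d\xi\le CL^{2s}e^{Lt/2}.
$$

For (c), take the $w\in(0,\frac12-\gamma]$ that solves $N\Phi'(w)=d$. Then $N\Phi(w)-wd=J(N,d)$. We have $Lw\to\infty$: otherwise, by (15), $d/L$ would be of order $(Lw)^{\alpha-1}$ along a subsequence and would not tend to $0$. Put $M=Nw^\alpha=(Lw/B')^\alpha\to\infty$ and substitute $y=vw/\sqrt M$. This gives
$$
g(d/L)=e^{-J(N,d)}\,\frac{Lw}{2\pi\sqrt M}\int e^{-S(v)}dv,\qquad S(v)=N\{\Phi(w+iy)-\Phi(w)-iy\Phi'(w)\}.
$$
By Lemma 1(b),
$$
S(v)=\sigma v^2/2+O(|v|^3/\sqrt M),
$$
where $\sigma=-w^{2-\alpha}\Phi''(w)$ stays in a compact subset of $(0,\infty)$. By Lemma 1(c), $\operatorname{Re}S(v)\ge cv^2(1+|v|)^{\alpha-2}$ once $M\ge1$. Dominated convergence shows that the integral equals $\sqrt{2\pi/\sigma}+o(1)$. Since $Lw/\sqrt M\to\infty$, (c) follows. ∎

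**Proof of Theorem 2.** Write $k=k_n$ and $B_i=B/(1-i\gamma)$. All bounds below are uniform over $F\in\mathcal G$, for large $n$. Let
$$
h_0(t)=L^{-\rho}\chi_\gamma(t)\log\frac{\ell(L(1+t))}{\ell(L)} .
$$
By (4) and (7), $[h_0]_{B_2}\le C$, and so $\|h_0\|_{B_3}\le C$ by (8). For $|t|\le\gamma$,
$$
Q(L(1+t))=Q(L)+\theta\log(1+t)+L^\rho h_0(t). \tag{16}
$$

We first bound the residuals of this true curve. Note that $L(1+t_j)=\log(n/j)$. Rényi's representation gives $\mathbb E(E_{n-j+1,n}-\log(n/j))^2\le3/j$. Hence the event
$$
\Omega_n=\Big\{E_{n-k+1,n}\ge L/2,\quad\sum_{j\le k}\big(E_{n-j+1,n}-\log(n/j)\big)^2\le L^2\Big\}
$$
has probability tending to one. It does not depend on $F$, and we work on it from now on. Since $|Q'|\le C/L$ on $[L/2,\infty)$, the criterion (6) is at most $C$ at $(Q(L),\theta,h_0)$. It is therefore at most $C$ at the minimizer.

On $[-\gamma,\gamma]$, the difference between the fitted curve and (16) has the form
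$$
D(t)=e_0+e_1\log(1+t)+L^\rho h_1(t),\qquad h_1=\check h-h_0 .
$$
The triangle inequality and (9) give
$$
\sum_{j\le k}D(t_j)^2\le C,\qquad[h_1]_{B_4}\le C. \tag{17}
$$
Thus there is $j\in[k/2,k]$ with $|D(t_j)|\le Ck^{-1/2}$, and there is $j'\in[\sqrt k/2,\sqrt k]$ with $|D(t_{j'})|\le Ck^{-1/4}$. Both bounds are $o(L^\rho)$, while $t_j\to-\gamma$ and $t_{j'}\to-\gamma/2$. Solving for $e_0$ and $e_1$ gives $|e_0|+|e_1|\le CL^\rho$. Hence $[D]_{B_4}\le CL^\rho$ on $[-\gamma,\gamma]$.

Put $f=\chi_{\gamma/3}D$. Then $[f]_{B_4}\le CL^\rho$, and $f$ is supported in $[t_k,\gamma]$. The interval $[t_{j+1},t_j]$ has length at most $1/(jL)$, and $e^{-Lt/2}\le\sqrt{j+1}$ on it. By (17) and the Cauchy–Schwarz inequality,
$$
\int|f(t)|e^{-Lt/2}dt\le C+\sum_{j<k}\frac{\sqrt{j+1}}{jL}\Big(|D(t_j)|+\frac Cj\Big)\le C .
$$

Since $d_n/L\to0$, the estimation error equals $f(d_n/L)$. Put $N'=(L/B_5)^\alpha$ and $d'=d_n+2|\rho|\log L$. Lemma 3 yields
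$$
|\log\check x_{p_n}-\log x_{p_n}|\le CL^\rho\exp\{wd'-N'\Phi(w)\},\qquad0\le w\le\tfrac12-\gamma .
$$
Take $w=(1-2\gamma)w^*$, where $w^*$ attains $J(N',d')$. By concavity, the right-hand side is at most $CL^\rho\exp\{-(1-2\gamma)J(N',d')\}$. We have $N'=(1-5\gamma)^\alpha N_n$ and $d'-d_n=o(N_n)$. Parts (c) and (d) of Lemma 2 now give the result for small $\gamma$. ∎

**Proof of Theorem 3.** Take $\gamma\in(0,1/10)$ so small that $w_0=\frac12-\gamma$ satisfies $\Phi'(w_0)<0$. Let $g$ and $N$ be as in Lemma 4, with $B'=B/(1+3\gamma)$. Put
$$
d'=d_n-(4s+6)\log L,\qquad d''=\max\{d',N\Phi'(w_0)\},
$$
$$
u(t)=e^{-(d''-d')/2}\,\chi_\gamma(t)\,g\Big(t+\frac{d''-d_n}L\Big).
$$
Both $d'$ and $d''$ are $o(L)$. Lemma 4 and (7) give, for large $n$,
$$
[u]_{B/(1+2\gamma)}\le C,\qquad|u(t)|+|u'(t)|\le CL^{-3}e^{Lt/2}, \tag{18}
$$
and
$$
u(d_n/L)\ge\exp\{-J(N,d'')-(d''-d')/2\}.
$$
If $d''=d'$, the last exponent is $-J(N,d')$. Otherwise $d'<d''=N\Phi'(w_0)<0$, so that $J(N,d')\ge N\max\Phi$. By Lemma 2(a), in that case,
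$$
J(N,d'')+\frac{d''-d'}2=N\{\Phi(w_0)+\gamma\Phi'(w_0)\}-\frac{d'}2\le\Big(1+\frac{\Phi(w_0)}{\max\Phi}\Big)J(N,d').
$$
As $\gamma\to0$, we have $\Phi(w_0)\to0$ and $N/N_n\to1$. Also $d'-d_n=o(N_n)$. By Lemma 2(c), we may therefore fix $\gamma$ so that, for large $n$,
$$
u(d_n/L)\ge e^{-(1+\varepsilon/2)J_n}. \tag{19}
$$

For a small constant $c_0>0$ and $0\le a\le1$, define
$$
Q_a(x)=Q_0(x)+a\,c_0L^\rho\,u(x/L-1).
$$
The perturbation is supported in $W=[(1-2\gamma)L,(1+2\gamma)L]$. By (18), its $m$th derivative is at most $Cc_0B^m(m!)^sx^{\rho-m}$ in absolute value. On $W$ we have $c/L\le Q_0'\le C/L$ and $|Q_0''|\le C/L^2$. So $Q_a$ is increasing on $W$ for large $n$, and it defines a distribution $F_a\in\mathcal G_0$ if $Cc_0\le A-A_0$.

We next show that the sample cannot separate $F_a$ from $F_0$. Let $\psi=Q_0^{-1}\circ Q_a$ on $W$, and $\psi(x)=x$ elsewhere. This is an increasing diffeomorphism, and $F_a$ is the law of $H_0^{-1}(\psi(E_1))$. Put $v(x)=\psi(x)-x$. The mean value theorem, the identity $\psi'=Q_a'/(Q_0'\circ\psi)$ on $W$, and (18) give
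$$
|v(x)|+|v'(x)|\le CL^{-2}e^{(x-L)/2}.
$$
This bound is $o(1)$ for $x\le x_1:=L+\log L$. After a change of variables, the squared Hellinger distance between the laws of $E_1$ and $\psi(E_1)$ is
$$
\int_0^\infty\Big(e^{-x/2}-\sqrt{\psi'(x)}\,e^{-\psi(x)/2}\Big)^2dx
\le C\int_0^{x_1}e^{-x}\big(v^2+(v')^2\big)dx+e^{-x_1}+e^{-\psi(x_1)}\le\frac C{nL}.
$$
The total variation distance between the laws of the samples from $F_a$ and $F_0$ is thus $O(L^{-1/2})$, uniformly in $a$.

Fix an integer $M$. By (19) and $J_n\to\infty$, the events
$$
\big\{|T_n-Q_a(L+d_n)|\le L^\rho e^{-(1+\varepsilon)J_n}\big\},\qquad a=\tfrac1M,\tfrac2M,\dots,1,
$$
are disjoint for large $n$. One of them has probability at most $1/M$ under $F_0$, hence at most $1/M+o(1)$ under the corresponding $F_a$. Since $M$ is arbitrary, the first assertion follows.

For the second assertion, choose $n_1<n_2<\cdots$ inductively, with $L_i=\log n_i$ satisfying $L_{i+1}\ge4L_i$. At step $i$, apply the preceding argument with $n=n_i$ and $M=i$ to the distribution already constructed. Its function $Q$ equals $Q_0$ on the new window $W$, so all the estimates are unchanged. If $n_i$ is large enough, one of the perturbations makes the probability in the theorem at least $1-2/i$, and we add it to $Q$.

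The perturbations have disjoint supports, so the final distribution belongs to $\mathcal G$. Those added after step $i$ vanish on $(0,3L_i]$. They leave $x_{p_{n_i}}$ unchanged, and they alter the sample of size $n_i$ with probability at most $n_i^{-2}$. The probability therefore tends to $1$ along $(n_i)$. ∎

**Proof of Corollary 1.** The formula for $R_n$ follows from Theorems 2 and 3, with a Weibull distribution having $\theta<A$ as $F_0$. Part (ii) is Lemma 2(b). Parts (i) and (iii) follow from $J_n=N_nJ(1,d_n/N_n)$, the continuity of $J(1,\cdot)$, Lemma 2(a), and $\log L=o(N_n)$. ∎

## Appendix

Suppose that $\log\ell$ extends holomorphically to $\{|z|>R,\ |\arg z|<\pi/4\}$ and differs there from a constant by $O(|z|^\rho)$. Cauchy's inequalities on the discs $|z-x|\le x/2$ give
$$
|(\log\ell)^{(m)}(x)|\le C\,2^mm!\,x^{\rho-m}
$$
for $m\ge1$ and large $x$. The distribution then belongs to $\mathcal G(s,B,\rho,A)$ for every $s>1$ and $B>0$, once $A$ is large enough.

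This applies to the Weibull distributions, for which $\ell$ is constant. It also applies, with $\rho=-\beta$, to the $\mathcal D$ distributions used by Diebolt et al. (2008), for which $\ell(x)=1+x^{-\beta}$.

For a Gamma distribution with shape $a$ and unit scale, use the expansion $\Gamma(a,z)=z^{a-1}e^{-z}(1+O(1/|z|))$ of the incomplete gamma function in the right half-plane. It shows that $H$ is holomorphic there for large $|z|$, with $H(z)=z+O(\log|z|)$. For large $z$ with $|\arg z|<\pi/4$, Rouché's theorem gives a unique solution of $H(\zeta)=z$ in $|\zeta-z|<|z|/2$. This solution is holomorphic in $z$ and equals $z+O(\log|z|)$. Hence $\log\ell(z)=O(\log|z|/|z|)$, and any $\rho\in(-1,0)$ may be used. The same holds for $|\mathcal N(0,1)|$, whose square has a Gamma distribution.

## References

Batenkov, D., Demanet, L. and Mhaskar, H. N. (2018). Stable soft extrapolation of entire functions. arXiv:1806.09749.

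Beirlant, J., Bouquiaux, C. and Werker, B. (2006). Semiparametric lower bounds for tail index estimation. *J. Statist. Plann. Inference* 136, 705–729.

Demanet, L. and Townsend, A. (2016). Stable extrapolation of analytic functions. arXiv:1605.09601.

de Valk, C. (2016). Approximation of high quantiles from intermediate quantiles. *Extremes* 19, 661–686.

de Valk, C. and Cai, J.-J. (2018). A high quantile estimator based on the log-generalized Weibull tail limit. *Econometrics and Statistics* 6, 107–128.

Devroye, L. (1983). On arbitrarily slow rates of global convergence in density estimation. *Z. Wahrsch. Verw. Gebiete* 62, 475–483.

Diebolt, J., Gardes, L., Girard, S. and Guillou, A. (2008). Bias-reduced extreme quantile estimators of Weibull tail-distributions. *J. Statist. Plann. Inference* 138, 1389–1401. arXiv:1103.6204.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

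El Methni, J. and Girard, S. A refined extreme quantile estimator for Weibull tail-distributions. *REVSTAT*, online version.

Gardes, L. and Girard, S. (2005). Estimating extreme quantiles of Weibull tail-distributions. *Comm. Statist. Theory Methods* 34, 1065–1080.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12, 1079–1084.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

Kimeldorf, G. and Wahba, G. (1971). Some results on Tchebycheffian spline functions. *J. Math. Anal. Appl.* 33, 82–95.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Mityagin, B. S. (1961). An infinitely differentiable function with the values of its derivatives given at a point. *Dokl. Akad. Nauk SSSR* 138, 289–292.

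Novak, S. Y. (2014). Lower bounds to the accuracy of inference on heavy tails. arXiv:1403.3278.

Sasaki, Y. and Wang, Y. (2022). On uniform confidence intervals for the tail index and the extreme quantile. arXiv:2210.05074.

Trefethen, L. N. (2019). Quantifying the ill-conditioning of analytic continuation. arXiv:1908.11097.

Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
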